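\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}

\title{A Note on the Jumps Hidden by the Truncated Second Moment Matrix at Long and Short Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under scalar norming, attraction to a possibly degenerate Gaussian law is characterized by slow variation of the second moment matrix $A_t$, truncated on the ball of radius $t$. We study how much of this survives matrix norming in dimension $d\ge2$, for sums of centered iid vectors and for L\'evy processes without Gaussian part at long and short times. No condition on $A_\bullet$ can characterize asymptotic normality: we construct two processes with the same $A_t$ for every $t$, one asymptotically normal, and the other having as a subsequential limit every full infinitely divisible law with a Gaussian projection. When $\det A_t$ is slowly varying, we bound the size of the jump part of every full limit in terms of the eigenvalues of $A_t$. The bound is attained for every admissible asymptotic behavior of these eigenvalues. In particular, slow variation of $\det A_t$ at rate $o(|\log t|^{-1/2})$ implies asymptotic normality, and $o$ cannot be replaced by $O$.
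\end{abstract}

\section{Introduction}

Let $M$ be a centered probability measure or a L\'evy measure on $\mathbb R^d$, and let
\begin{equation}\label{eq:A}
A_t=\int_{|x|\le t}xx^TM(\rd x).
\end{equation}
When $d=1$, the associated random walk or L\'evy process is asymptotically normal exactly when $A_\bullet$ is slowly varying, see \cite{Feller,DM}. Grabchak \cite{Grabchak} extended this to $d\ge2$. A Gaussian limit exists under scalar norming if and only if $\tr A_t$ is slowly varying and $A_t/\tr A_t$ converges to some matrix $B$. A feature of that result is that $B$ may be singular. In this case the directions in the kernel of $B$ are collapsed to a point, and a matrix norming is needed to see them. It is natural to ask whether $A_\bullet$ controls these directions too, for instance when $A_t^{-1/2}A_{st}A_t^{-1/2}\to I$ for all $s>0$.

The known criteria for matrix norming are of a different kind. Hahn and Klass \cite{HK} characterized asymptotic normality of sums by a condition on the one-dimensional projections that is uniform in the direction. Thus they truncate on slabs rather than on balls. See also \cite{MS}. Maller and Mason \cite{MM15,MM18} treated asymptotic normality and stochastic compactness of L\'evy processes at short times. There are also characterizations through the sample covariance matrix \cite{Maller,WZ}. Norming by the matrix \eqref{eq:A} is used in \cite{GKM} to obtain rates of convergence when the variance is finite.

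We show that the answer is negative, and we measure the failure exactly. A jump in a direction of small variance can be moved to a much larger sphere by attaching to it a component in a direction of large variance. That component is negligible in its own direction. In this way, jumps that have comparable size after norming can be spread over so many spheres that $A_\bullet$ stays slowly varying. The room available for this is described by one number $\Delta\in[1,\infty]$, computed from the eigenvalues of $A_\bullet$. We prove that $\Delta$ bounds the jump part of every full limit and that the bound is attained. We also show that this bound and the rank of $B$ together give a complete list of the possible limits.

Two classical ideas are used. The condition $\Delta=1$ resembles the relation $\ell(t\ell(t)^\alpha)\sim\ell(t)$ of Bojani\'c and Seneta \cite{BS}, see also Section 2.3 of \cite{BGT}. Realizing many limits with one law by means of widely separated blocks is the method of Doeblin \cite{Doeblin}.

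Section 2 fixes the setting, Section 3 contains the results, and Section 4 contains their proofs.

\section{Preliminaries}

Throughout, $d\ge2$, $c\in\{0,\infty\}$, and $e_1,\dots,e_d$ is the standard basis. For symmetric matrices, $K\le K'$ means that $K'-K$ is nonnegative-definite. We write $K[m]$ for the upper left $m\times m$ block of $K$, with $\det K[0]=1$. The infinitely divisible law with Gaussian covariance $G$, L\'evy measure $N$, and shift $b$ is denoted by $ID(G,N,b)$. An atom of a L\'evy measure at the origin is ignored. If $\int|y|^2N(\rd y)<\infty$ we set
$$
H_N=\int yy^TN(\rd y),\qquad \Psi_N(z)=\int\left(e^{i\langle z,y\rangle}-1-i\langle z,y\rangle\right)N(\rd y).
$$

We treat two kinds of processes $X$ together.
\begin{itemize}
\item[(L)] $X$ is a L\'evy process with $X_1\sim ID(0,M,b)$, and $t\to c$.
\item[(S)] $c=\infty$, $M$ is a probability measure with mean zero, and $X_t$, $t\in\mathbb N$, is the sum of $t$ iid vectors with law $M$.
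\end{itemize}
We always assume that $A_t$ is nonsingular for $t$ near $c$. Its eigenvalues $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ are nondecreasing in $t$. Since $A_\bullet$ is monotone, the following are equivalent: $\det A_\bullet$ is slowly varying at $c$; every $\lambda_j$ is slowly varying at $c$; and
\begin{equation}\label{eq:SV}
\lim_{t\to c}A_t^{-1/2}A_{st}A_t^{-1/2}=I\quad\mbox{for all }s>0.
\end{equation}
As in \cite{Grabchak}, $A_\bullet\in MRV_0^c(B)$ means that $\tr A_\bullet$ is slowly varying at $c$ and $A_t/\tr A_t\to B$. By Theorems 1 and 2 of \cite{Grabchak}, this implies that
\begin{equation}\label{eq:scalar}
a_tX_t-\eta_t\cond N(0,B)\quad\mbox{as }t\to c
\end{equation}
for some scalars $a_t>0$ and vectors $\eta_t$. (For sums, \cite{Grabchak} subtracts a term involving the truncated mean, which tends to zero in case (S).)

A law is called full if it is not carried by an affine hyperplane.

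\begin{defn}
A full law $\nu$ is an \emph{affine limit} of $X$ if $T_kX_{t_k}-\xi_k\cond\nu$ for some $t_k\to c$, invertible matrices $T_k$, and vectors $\xi_k$. We call $X$ \emph{asymptotically normal} if $T_tX_t-\xi_t\cond N(0,I)$ as $t\to c$ for some invertible matrices $T_t$ and vectors $\xi_t$.
\end{defn}

Affine limits are infinitely divisible. We will use convergence of types in the following form (see \cite{Billingsley,MS}). Suppose that $Y_k\cond Y$ with $Y$ full, and that $L_kY_k+\eta_k\cond Z$, where the $L_k$ are $r\times d$ matrices and $Z$ is full in $\mathbb R^r$. Then $Z$ has the law of $LY+\eta$ for some vector $\eta$ and some $L$ of rank $r$. In particular, all affine limits of an asymptotically normal process are Gaussian.

\begin{defn}
For a full law $\nu=ID(G,N,b)$ let
$$
D(\nu)=\frac{\det(G+H_N)}{\det G},
$$
with $D(\nu)=\infty$ if $G$ is singular or $\int|y|^2N(\rd y)=\infty$. When $\det A_\bullet$ is slowly varying at $c$ let
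\begin{equation}\label{eq:Delta}
\Delta=\limsup_{v\to c}\prod_{j=1}^d\frac{\lambda_j(v)}{\lambda_j(\sigma_j(v))},\qquad\mbox{where }\ \sigma_j(v)=v\sqrt{\frac{\lambda_j(v)}{\lambda_1(v)}}.
\end{equation}
\end{defn}

Note that $G+H_N$ is the covariance matrix of $\nu$. The number $D(\nu)\ge1$ is invariant under invertible affine maps, and it equals $1$ only for Gaussian laws. By slow variation, $\sigma_j(v)\to c$ as $v\to c$. By the uniform convergence theorem, $\Delta$ is unchanged if the $\lambda_j$ are replaced by asymptotically equivalent functions. For this theorem, Potter's bounds, Karamata's theorem, and asymptotic inverses, see Chapter 1 of \cite{BGT}.

\section{Main Results}

We begin with the upper bound. When $\lambda_1$ is slowly varying, let $v_t$ be an asymptotic inverse of $v^2/\lambda_1(v)$, so that $v_t\to c$ and $t\lambda_1(v_t)\sim v_t^2$ as $t\to c$.

\begin{thrm}\label{th:upper}
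Assume that $\det A_\bullet$ is slowly varying at $c$. Then every affine limit $\nu$ of $X$ satisfies
$$
D(\nu)\le\Delta.
$$
If $\Delta<\infty$, there are vectors $\xi_t$ such that $Y_t=(tA_{v_t})^{-1/2}X_t-\xi_t$ is tight along every sequence $t_k\to c$ and has only full limit points. If $\Delta=1$, then $Y_t\cond N(0,I)$ as $t\to c$.
\end{thrm}

The next result shows that this cannot be improved for any behavior of the eigenvalues. By a \emph{profile} we mean positive nondecreasing functions $\ell_1\ge\dots\ge\ell_d$, defined near $c$ and slowly varying at $c$, with $\ell_1(0+)=0$ if $c=0$. Its $\Delta$ is given by \eqref{eq:Delta} with $\ell_j$ in place of $\lambda_j$.

\begin{thrm}\label{th:lower}
For every profile there are symmetric L\'evy measures $M$ and $M'$ such that:
\begin{enumerate}
\item they have the same matrix $A_t$ for every $t>0$, this matrix is diagonal, and $\lambda_j\sim\ell_j$ at $c$ for each $j$;
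\item the process associated with $M$ is asymptotically normal;
\item the process associated with $M'$ has an affine limit $\nu$ with $D(\nu)=\Delta$.
\end{enumerate}
If $c=\infty$, then $M$ and $M'$ can be taken to be probability measures, and the conclusions hold in both cases (L) and (S).
\end{thrm}

Theorems \ref{th:upper} and \ref{th:lower} immediately give the following.

\begin{cor}\label{cor:criterion}
Fix a profile and one of the cases (L), (S). All processes with $\lambda_j\sim\ell_j$, $j=1,\dots,d$, are asymptotically normal if and only if
\begin{equation}\label{eq:criterion}
\ell_j\left(v\sqrt{\ell_j(v)/\ell_1(v)}\right)\sim\ell_j(v)\quad\mbox{as }v\to c,\qquad j=2,\dots,d.
\end{equation}
When \eqref{eq:criterion} fails, two such processes have the same $A_\bullet$ and only one of them is asymptotically normal.
\end{cor}

For example, let $d=2$, $c=\infty$, $\ell_2(t)=\exp\{(\log t)^p\}$ with $0<p<1$, and $\ell_1=\ell_2^2$. The logarithm of the product in \eqref{eq:Delta} is asymptotic to $\frac p2(\log v)^{2p-1}$. Thus $\Delta$ equals $1$, $e^{1/4}$, or $\infty$ according as $p<1/2$, $p=1/2$, or $p>1/2$. It follows that no property of $A_\bullet$ is equivalent to asymptotic normality. The exponent $1/2$ is also the general threshold, and the best constant can be found.

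\begin{cor}\label{cor:rate}
Let $0\le\gamma<\infty$. Assume that, as $t\to c$,
\begin{equation}\label{eq:rate}
\det A_t\sim C\exp\left\{\int_{t_0}^t\epsilon(u)\frac{\rd u}{u}\right\},\qquad\mbox{where }\ \limsup_{u\to c}|\epsilon(u)|\sqrt{|\log u|}\le\gamma.
\end{equation}
Then $D(\nu)\le e^{\gamma^2}$ for every affine limit $\nu$, and $X$ is asymptotically normal if $\gamma=0$. For every $\gamma>0$, in case (S) and in case (L) with either value of $c$, some process satisfying \eqref{eq:rate} has an affine limit with $D(\nu)=e^{\gamma^2}$.
\end{cor}

Finally, we describe what can lie behind a degenerate Gaussian limit in \eqref{eq:scalar}. For $1\le r<d$ and $1<\Lambda\le\infty$, let $\mathcal L(r,\Lambda)$ be the class of full infinitely divisible laws $\nu$ such that $D(\nu)\le\Lambda$ and the L\'evy measure of $\nu$ is carried by some linear subspace of dimension $d-r$.

\begin{thrm}\label{th:universal}
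Let $B$ be a symmetric nonnegative-definite matrix with trace $1$ and rank $r<d$, and let $1<\Lambda\le\infty$. Consider the conditions
\begin{equation}\label{eq:class}
A_\bullet\in MRV_0^c(B),\qquad \det A_\bullet\mbox{ is slowly varying at }c,\qquad\Delta\le\Lambda.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:class} holds, then every affine limit of $X$ belongs to $\mathcal L(r,\Lambda)$.
\item There are L\'evy measures $M$ and $M'$ that have the same $A_t$ for every $t>0$ and satisfy \eqref{eq:class}, such that the process associated with $M$ is asymptotically normal, while the set of affine limits of the process associated with $M'$ is all of $\mathcal L(r,\Lambda)$. If $c=\infty$, they can be taken to be probability measures with mean zero, and the conclusions hold in both cases (L) and (S).
\end{enumerate}
\end{thrm}

The class $\mathcal L(1,\infty)$ consists of all full infinitely divisible laws with at least one Gaussian one-dimensional projection. Hence, even under the additional assumption \eqref{eq:SV}, the hypothesis $A_\bullet\in MRV_0^c(B)$ of \cite{Grabchak} places no restriction on affine limits beyond the $r$ Gaussian directions that it already provides.

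\section{Proofs}

The first lemma allows us to handle (L) and (S) at the same time.

\begin{lemma}\label{le:reduce}
Assume that $\tr A_\bullet$ is slowly varying at $c$. Let $t_k\to c$ and $v_k\to c$ with $t_k\tr A_{v_k}=O(v_k^2)$, and let $T_k$ be matrices such that $t_kT_kA_{v_k}T_k^T$ is bounded. Let $N_k$ be the image under $T_k$ of the restriction of $t_kM$ to $\{|x|\le v_k\}$. Then there are vectors $\xi_k$ such that, for all $z$,
$$
\rE\, e^{i\langle z,T_kX_{t_k}-\xi_k\rangle}-e^{\Psi_{N_k}(z)}\to0.
$$
\end{lemma}

\begin{proof}
With $U=\tr A_\bullet$, Fubini's and Karamata's theorems give
$$
M(|x|>v)=2\int_v^\infty u^{-3}U(u)\rd u-v^{-2}U(v)=o(v^{-2}U(v))\quad\mbox{as }v\to c.
$$
Hence $t_kM(|x|>v_k)\to0$, and we may delete all jumps, or summands, of norm greater than $v_k$. In case (L) it only remains to subtract the mean.

In case (S), let $Z\sim M$ and let $\varphi_k$ be the characteristic function of $W_k=T_kZ1_{\{|Z|\le v_k\}}$. The matrices $\sqrt{t_k}T_k$ are bounded, because $A_{v_k}$ is bounded below by a positive multiple of $I$. Since $\rE Z=0$, this gives $\sqrt{t_k}\,\rE W_k\to0$. Also $\rE|W_k|^2=O(1/t_k)$, so $t_k|\varphi_k(z)-1|^2\to0$. Therefore
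$$
\left|\varphi_k(z)^{t_k}-e^{t_k(\varphi_k(z)-1)}\right|\le t_k\left|\varphi_k(z)-e^{\varphi_k(z)-1}\right|\le t_k|\varphi_k(z)-1|^2\to0,
$$
and we can take $\xi_k=t_k\rE W_k$.
\end{proof}

\begin{lemma}\label{le:gauss}
Assume that $\det A_\bullet$ is slowly varying at $c$. Let $t_k,v_k\to c$ with $t_k\lambda_1(v_k)\sim v_k^2$. Choose orthogonal matrices $O_k$ with
$$
\Gamma_k:=O_kA_{v_k}O_k^T=\diag(\lambda_1(v_k),\dots,\lambda_d(v_k)),
$$
and set
$$
T_k=O_k(t_kA_{v_k})^{-1/2},\qquad K_{mk}=\Gamma_k^{-1/2}O_kA_{\sigma_m(v_k)}O_k^T\Gamma_k^{-1/2}.
$$
With $N_k$ and $\xi_k$ as in Lemma \ref{le:reduce}, the sequence $T_kX_{t_k}-\xi_k$ is tight. If it converges along a subsequence to $\nu=ID(G,N,b)$, then $\nu$ has mean zero and $G+H_N\le I$. Moreover, along this subsequence $N_k\to N$ vaguely on $\mathbb R^d\setminus\{0\}$ and, for $1\le m\le d$,
\begin{equation}\label{eq:gauss}
\limsup_k\langle z,K_{mk}z\rangle\le\langle z,Gz\rangle\quad\mbox{for all }z\in\operatorname{span}(e_1,\dots,e_m).
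\end{equation}
\end{lemma}

\begin{proof}
The law with characteristic function $e^{\Psi_{N_k}}$ has mean zero and covariance $H_{N_k}=I$. This gives tightness and the claims about the mean and covariance of $\nu$. The convergence theorem for infinitely divisible laws (Theorem 8.7 in \cite{Sato}) gives the vague convergence. Applied to the projection on $z$, it also gives
$$
\langle z,Gz\rangle=\lim_{\delta\downarrow0}\limsup_k\int_{|\langle z,y\rangle|\le\delta}\langle z,y\rangle^2N_k(\rd y).
$$
Let $z$ be a unit vector in $\operatorname{span}(e_1,\dots,e_m)$ and let $\delta<1$. Then
$$
|T_k^Tz|\le(t_k\lambda_m(v_k))^{-1/2}\sim1/\sigma_m(v_k).
$$
Thus, for large $k$, $|x|\le\delta\sigma_m(v_k)/2$ implies both $|x|\le v_k$ and $|\langle z,T_kx\rangle|\le\delta$. The integral above is therefore at least $t_k\langle T_k^Tz,A_{\delta\sigma_m(v_k)/2}T_k^Tz\rangle$. By \eqref{eq:SV}, this is asymptotic to $\langle z,K_{mk}z\rangle$.
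\end{proof}

The eigenvectors of $A_t$ may rotate as $t$ varies. The next lemma lets us ignore this.

\begin{lemma}\label{le:matrix}
Let $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$ with $\gamma_1\ge\dots\ge\gamma_d>0$, and put $\gamma_{d+1}=0$. Let $S\le\Gamma$ be positive definite with eigenvalues $s_1\ge\dots\ge s_d$. Let $0\le l<m\le d$. If $Q$ is a symmetric matrix with $Q[m]\ge(\Gamma^{-1/2}S\Gamma^{-1/2})[m]$, then
$$
\frac{\det Q[m]}{\det Q[l]}\ge\prod_{j=l+1}^m\frac{(s_j-\gamma_{m+1})_+}{\gamma_j}.
$$
\end{lemma}

\begin{proof}
The left side is the reciprocal of the determinant of the lower right $(m-l)\times(m-l)$ block of $Q[m]^{-1}$. Hence it is increasing in $Q[m]$, and we may take $Q=\Gamma^{-1/2}S\Gamma^{-1/2}$.

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $S[m]$, and let $P$ be the projection onto the first $m$ coordinates. Write
$$
S=S^{1/2}PS^{1/2}+S^{1/2}(I-P)S^{1/2}.
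$$
The nonzero eigenvalues of the first term are the $\mu_j$. The second term has norm $\|(I-P)S(I-P)\|\le\gamma_{m+1}$. By Weyl's inequality, $\mu_j\ge s_j-\gamma_{m+1}$. By Cauchy's interlacing theorem, $\det S[l]\le\mu_1\cdots\mu_l$, so $\det S[m]/\det S[l]\ge\mu_{l+1}\cdots\mu_m$. Dividing by $\gamma_{l+1}\cdots\gamma_m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
There is nothing to prove if $\Delta=\infty$, so assume $\Delta<\infty$. Let $t_k\to c$ and $v_k=v_{t_k}$, and use the notation of Lemma \ref{le:gauss}. The centering from Lemma \ref{le:reduce} can be chosen as a function of $t$, and then $T_kX_{t_k}-\xi_k=O_kY_{t_k}$. Pass to a subsequence along which $O_kY_{t_k}\cond\nu_0=ID(G,N,b)$ and the bounded sequences
$$
O_k,\qquad K_{mk},\qquad\frac{\lambda_{m+1}(v_k)}{\lambda_m(v_k)},\qquad\frac{\lambda_j(\sigma_j(v_k))}{\lambda_j(v_k)}
$$
all converge, where $\lambda_{d+1}=0$. Call the last limit $\rho_j$, so that $\prod_j\rho_j\ge1/\Delta$.

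Let $m_1<\dots<m_p=d$ be the indices $m$ with $\lambda_{m+1}(v_k)/\lambda_m(v_k)\to0$, and put $m_0=0$. Fix $i$ and write $l=m_{i-1}$ and $m=m_i$. For $l<j\le m$, the ratio $\sigma_j(v_k)/\sigma_m(v_k)$ has a finite positive limit. Hence
$$
\frac{\lambda_j(\sigma_m(v_k))-\lambda_{m+1}(v_k)}{\lambda_j(v_k)}\to\rho_j.
$$
Fix $\delta>0$ and let $Q=G+\delta I$. By \eqref{eq:gauss}, $K_{mk}[m]\le Q[m]$ for large $k$. Apply Lemma \ref{le:matrix} with $\Gamma=\Gamma_k$ and $S=O_kA_{\sigma_m(v_k)}O_k^T$, and let $k\to\infty$. This gives
$$
\frac{\det Q[m_i]}{\det Q[m_{i-1}]}\ge\prod_{j=m_{i-1}+1}^{m_i}\rho_j.
$$
Multiplying over $i$ and letting $\delta\downarrow0$, we obtain $\det G\ge1/\Delta$. Since $G+H_N\le I$, the law $\nu_0$ is full and $D(\nu_0)\le\Delta$. If $\Delta=1$, then $G=I$ and $\nu_0=N(0,I)$.

Along the subsequence, $Y_{t_k}$ converges to an orthogonal image of $\nu_0$. As $t_k$ was arbitrary, this proves the statements about $Y_t$. By convergence of types, every affine limit along $t_k$ is an invertible affine image of $\nu_0$, which proves the first statement.
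\end{proof}

We turn to the constructions. For nondecreasing right-continuous functions $f=(f_1,\dots,f_d)$ on $(0,\infty)$ with $f_j(0+)=0$, let
$$
M[f]=\sum_{j=1}^d\int_{(0,\infty)}\frac{\delta_{se_j}+\delta_{-se_j}}{2s^2}\,\rd f_j(s).
$$
This measure is carried by the coordinate axes and has $A_t=\diag(f_1(t),\dots,f_d(t))$.

\begin{lemma}\label{le:twin}
Let $M'$ be a L\'evy measure with $A_t=\diag(f_1(t),\dots,f_d(t))$, where each $f_j$ is slowly varying at $c$. Assume that $\int_{u<|x|\le v}xM'(\rd x)=0$ for all $0<u<v<\infty$. Then $M=M[f]$ is a L\'evy measure with the same $A_\bullet$, and its L\'evy process is asymptotically normal. If $c=\infty$, both measures can be changed inside a ball, leaving $A_t$ unchanged for large $t$, so that they become probability measures with mean zero and a common diagonal $A_\bullet$. The new $M$ is asymptotically normal in both cases (L) and (S).
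\end{lemma}

\begin{proof}
The function $\tr A_\bullet$ determines the image of a measure under $x\mapsto|x|$ away from the origin. Hence $M$ is a L\'evy measure. We may take its L\'evy process to be symmetric. The coordinates are independent, and the $j$th one has truncated second moment function $f_j$. By the one-dimensional theorem (see \cite{DM} or Theorem 2 in \cite{Grabchak}), there are diagonal matrices $T_t$ with
\begin{equation}\label{eq:axis}
t\int\left(\cos\langle z,T_tx\rangle-1\right)M(\rd x)\to-|z|^2/2\quad\mbox{as }t\to c.
\end{equation}

Now let $c=\infty$. Replace the restriction of each measure to $\{|x|\le R\}$ by $\sum_jf_j(R)(\delta_{Re_j}+\delta_{-Re_j})/(2R^2)$. The total mass becomes $R^{-2}\tr A_R+M'(|x|>R)$, which is less than $1$ for large $R$. Put the remaining mass at the origin. The first moments are finite because $\tr A_\bullet$ is slowly varying, and they vanish by assumption. The new $M$ is again symmetric and carried by the axes, so \eqref{eq:axis} holds for it. This says that $n(\hat M(T_nz)-1)\to-|z|^2/2$, and so $\hat M(T_nz)^n\to e^{-|z|^2/2}$.
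\end{proof}

In the next two proofs, the limits are computed using only the form of $M'$ and of $A_t$ at radii near $c$. They are therefore not affected by the change made in Lemma \ref{le:twin}. In case (S), the times $t_k$ are rounded up to integers.

\begin{proof}[Proof of Theorem \ref{th:lower}]
We may assume that the $\ell_j$ are right-continuous. Extend them to $(0,\infty)$ so that they vanish near $0$ if $c=\infty$, and are constant near $\infty$ if $c=0$. If $\Delta=1$, apply Lemma \ref{le:twin} to $M'=M[\ell]$. So assume $\Delta>1$. Note that $\ell_1$ is then unbounded if $c=\infty$.

Choose $v_k\to c$ such that, with $\sigma_{jk}=v_k\sqrt{\ell_j(v_k)/\ell_1(v_k)}$,
$$
\ell_j(\sigma_{jk})/\ell_j(v_k)\to\rho_j,\qquad\prod_j\rho_j=1/\Delta.
$$
Choose $q_k>1$ tending to infinity so slowly that $\ell_j(v_k/q_k)\sim\ell_j(v_k)$ for all $j$. After passing to a subsequence, the intervals $[\sigma_{dk},v_k]$ are disjoint, $\sum_k1/q_k<\infty$, and Potter's bound
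\begin{equation}\label{eq:potter}
\ell_1(v_k)\le2(v_k/w)\ell_1(w),\qquad\sigma_{dk}\le w\le v_k,
\end{equation}
holds for all $k$.

We obtain $M'$ from $M[\ell]$ as follows. For $j\ge2$ and $s$ in the (possibly empty) interval $W_{jk}=(\sigma_{jk},v_k/q_k]$, remove the mass $s^{-2}\rd\ell_j(s)$ from the points $\pm se_j$. In its place, distribute the mass $\sigma_{jk}^{-2}\rd\ell_j(s)$ equally over the four points
\begin{equation}\label{eq:hidden}
\pm\sqrt{s^2-\sigma_{jk}^2}\,e_1\pm\sigma_{jk}e_j.
\end{equation}
These points have norm $s$. Hence $M'$ has $A_t=\diag(\ell_1+g,\ell_2,\dots,\ell_d)(t)$, where $g=\sum_kg_k$ and
$$
g_k(t)=\sum_{j\ge2}\int_{W_{jk}\cap(0,t]}\frac{s^2-\sigma_{jk}^2}{\sigma_{jk}^2}\,\rd\ell_j(s).
$$
Put $w=\min(t,v_k/q_k)$. If $w\le\sigma_{dk}$, then $g_k(t)=0$. Otherwise \eqref{eq:potter} gives
$$
g_k(t)\le w^2\sum_{j\ge2}\frac{\ell_j(v_k)}{\sigma_{jk}^2}\le d\,\frac{w^2\ell_1(v_k)}{v_k^2}\le\frac{2d}{q_k}\,\ell_1(t).
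$$
Each $g_k$ is bounded and vanishes near $0$, so $g_k(t)/\ell_1(t)\to0$ as $t\to c$. By dominated convergence, $g=o(\ell_1)$. Thus $M'$ is a symmetric L\'evy measure with $\lambda_j\sim\ell_j$, and Lemma \ref{le:twin} provides $M$.

Apply Lemma \ref{le:gauss} to $M'$ with $t_k=v_k^2/\ell_1(v_k)$ and $O_k=I$, and let $\nu=ID(G,N,b)$ be a subsequential limit. The $j$th diagonal entry of $T_k$ is asymptotic to $1/\sigma_{jk}$. So the images under $T_k$ of the points \eqref{eq:hidden} converge uniformly to $\pm e_j$. Their total contribution to the mass of $N_k$ is
$$
t_k\sigma_{jk}^{-2}\left(\ell_j(v_k/q_k)-\ell_j(\sigma_{jk})\right)_+\to1-\rho_j.
$$
Since $\rho_1=1$, it follows that $H_N\ge\diag(1-\rho_1,\dots,1-\rho_d)$. On the other hand, \eqref{eq:gauss} gives $G_{jj}\ge\rho_j$. As $G+H_N\le I$, comparing traces shows that $G+H_N=I$ and $G=\diag(\rho_1,\dots,\rho_d)$. Thus $\nu$ is full and $D(\nu)=1/\prod_j\rho_j=\Delta$. This includes the case $\Delta=\infty$.
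\end{proof}

\begin{proof}[Proof of Theorem \ref{th:universal}]
For the first part, let $T_kX_{t_k}-\xi_k\cond\nu$ with $\nu$ full. Theorem \ref{th:upper} gives $D(\nu)\le\Lambda$. Choose an $r\times d$ matrix $P$ such that $PBP^T$ is the identity. By \eqref{eq:scalar} and convergence of types, applied with $L_k=a_{t_k}PT_k^{-1}$, the image of $\nu$ under some $L$ of rank $r$ is Gaussian. Hence the L\'evy measure of $\nu$ is carried by $\ker L$.

We prove the second part in four steps. After a rotation, $B=\diag(b_1,\dots,b_r,0,\dots,0)$. Let $F=\ker B$ and $B'=\diag(b_1,\dots,b_r,1,\dots,1)$.

\medskip\noindent\emph{Step 1: a countable family of limits suffices.}
Let $\mathcal J$ be the set of finite measures $J$ on $F$ with bounded support such that $\int yJ(\rd y)=0$, $H_J$ is diagonal, and $\det(I+H_J)<\Lambda$. Let $\nu_J$ be the law with characteristic function $\exp\{-\frac12\langle z,B'z\rangle+\Psi_J(z)\}$.

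Every $\nu=ID(G,N,b)$ in $\mathcal L(r,\Lambda)$ is a weak limit of invertible affine images of the laws $\nu_J$. To see this, replace $G$ by $G+\delta I$, and replace $N$ by $1-\delta$ times its restriction to $\{\delta<|y|<1/\delta\}$. The resulting laws converge to $\nu$ as $\delta\downarrow0$ and have $D<\Lambda$. If $a$ is the first moment of the new L\'evy measure, add an atom of mass $n$ at $-a/n$, adjusting the shift to keep the mean fixed. The first moment of the L\'evy measure is now zero, and the effect on the law and on $D$ vanishes as $n\to\infty$. Finally, apply a linear map that takes the Gaussian covariance to $I$, then a rotation that takes the subspace carrying the jumps to $F$ and diagonalizes their second moment matrix, and then rescale the first $r$ coordinates. Up to a shift, the result is some $\nu_J$.

The set of affine limits of a process is invariant under invertible affine maps. By a diagonal argument, it also contains every full weak limit of its elements. The weak topology is separable and metrizable, so we can choose $J_1,J_2,\ldots\in\mathcal J$, with each term repeated infinitely often, such that $\{\nu_{J_k}\}$ is dense in $\{\nu_J:J\in\mathcal J\}$. It suffices to make every $\nu_{J_k}$ an affine limit.

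\medskip\noindent\emph{Step 2: the diagonal entries.}
Let $h_{jk}$ be the $j$th diagonal entry of $H_{J_k}$. Choose an increasing sequence $q_k\ge\max_{j\le r}1/b_j$ such that $\log q_k\ge k(1+\tr H_{J_k})$, $J_k(F)\le q_k$, and $J_k$ is carried by $\{|y|\le q_k\}$. Let $\beta_1=1$. Let $\beta_{k+1}=q_k^8\beta_k$ if $c=\infty$, and $\beta_{k+1}=q_{k+1}^{-8}\beta_k$ if $c=0$.

We will use disjoint intervals $I_k=[u_k/q_k,u_kq_k^4]$ that move monotonically to $c$. Let $\phi_k$ be the distribution function with density $1/(s\log q_k)$ on $[u_kq_k,u_kq_k^2]$. For $t\in I_k$ set
$$
\ell_j(t)=\beta_kq_k^8b_j\quad(j\le r),\qquad\ell_j(t)=\beta_k\left(1+h_{jk}\phi_k(t)\right)\quad(j>r).
$$
On $I_k$, the values $\ell_j/\beta_k$ lie in $[q_k^7,q_k^8]$ for $j\le r$ and in $[1,q_k]$ for $j>r$. On the $k$th gap, which lies between $I_k$ and $I_{k+1}$, let $\log\ell_j$ be linear in $\log t$. If $c=\infty$, set $\ell_j=0$ to the left of $I_1$. If $c=0$, keep $\ell_j$ constant to the right of $I_1$. By the choice of $\beta_k$, each $\ell_j$ is nondecreasing and $\ell_j(t)\to c$ as $t\to c$.

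Let $V_k\ge0$ be the increase of $\log\prod_j\ell_j$ across the $k$th gap. It does not depend on the positions of the intervals. Put $u_1=1$, and choose the other $u_k$ so that the $k$th gap has logarithmic length $(5+kV_k)\log q_{k+2}$. The slope of $\log\prod_j\ell_j$ with respect to $\log t$ is then at most $1/k$ on $I_k$, and at most $1/(k\log q_{k+2})$ on the $k$th gap. So every $\ell_j$ is slowly varying. Moreover, $\ell_j/\ell_1=b_j/b_1$ for $j\le r$, and $\ell_j/\ell_1\to0$ for $j>r$. Thus $\diag(\ell_1,\dots,\ell_d)\in MRV_0^c(B)$.

We now bound $\Delta$ for this matrix function. Let $v$ lie in $I_k$ or in the $k$th gap, with $k\ge2$. The ratio of any two of the $\ell_j(v)$ is at most $q_{k+1}^8$, so $[\sigma_d(v),v]$ has logarithmic length at most $4\log q_{k+1}$. This is shorter than every gap of index at least $k-1$. Hence $[\sigma_d(v),v]$ meets at most one of the intervals $I_n$, and it meets only gaps of index at least $k-1$. The increase of $\log\prod_j\ell_j$ over $I_n$ is $\log\det(I+H_{J_n})<\log\Lambda$. Its increase over the rest of $[\sigma_d(v),v]$ is at most $4/(k-1)$. Since $\sigma_j\ge\sigma_d$, we get $\Delta\le\Lambda$.

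\medskip\noindent\emph{Step 3: the measures.}
Let $t_k=u_k^2/\beta_k$. Since $\beta_k=\ell_d(u_k)$ and $\ell_d$ is slowly varying, $t_k\to c$. For each $k$, remove from $M[\ell]$ the part with $u_kq_k\le|x|\le u_kq_k^2$. Replace it by the image of $t_k^{-1}J_k(\rd y)\,\rd\phi_k(s)$ under
\begin{equation}\label{eq:hidden2}
(y,s)\mapsto u_ky\pm\sqrt{s^2-u_k^2|y|^2}\,e_1,
\end{equation}
where each sign receives half of the mass. Call the result $M'$.

The point \eqref{eq:hidden2} has norm $s$, and $M'$ has zero first moment on every annulus. The contribution of the new points to $A_t$ is $\beta_k\phi_k(t)H_{J_k}+g_k(t)e_1e_1^T$, and the first term is exactly what was removed. Here $g_k(t)=0$ for $t<u_kq_k$, while for larger $t$
$$
0\le g_k(t)\le t_k^{-1}q_k(u_kq_k^2)^2=\beta_kq_k^5\le q_k^{-2}\ell_1(t).
$$
As in the previous proof, $g=\sum_kg_k=o(\ell_1)$ by dominated convergence. So $M'$ has $A_t=\diag(\ell_1+g,\ell_2,\dots,\ell_d)(t)$ and satisfies \eqref{eq:class}. Lemma \ref{le:twin} provides $M$.

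\medskip\noindent\emph{Step 4: the limits.}
Fix a term $J$ of the sequence and let $k\to\infty$ through the indices with $J_k=J$. Put $v_k=u_kq_k^4$. Let $T_k$ be diagonal, with first $r$ entries $1/v_k$ and remaining entries $1/u_k$. Then $t_k\tr A_{v_k}=O(v_k^2)$ and $t_kT_kA_{v_k}T_k\to B'+H_J$, so Lemma \ref{le:reduce} applies to $M'$.

The measure $N_k$ is the sum of two parts. The first comes from $\{|x|\le u_k/q_k\}$. It is carried by the ball of radius $1/q_k$, and its second moment matrix converges to $B'$. The second comes from the points \eqref{eq:hidden2}, whose images under $T_k$ are within $q_k^{-2}$ of $y$. It has uniformly bounded support and converges weakly to $J$. Therefore
$$
\Psi_{N_k}(z)\to-\tfrac12\langle z,B'z\rangle+\Psi_J(z),
$$
and $\nu_J$ is an affine limit. By Step 1, every law in $\mathcal L(r,\Lambda)$ is an affine limit. By the first part of the theorem, there are no others.
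\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Write $s=|\log v|$. By \eqref{eq:rate}, $\det A_\bullet$ is slowly varying and $|\log\det A_v|\le(2\gamma+o(1))\sqrt s$. The eigenvalues are bounded away from zero if $c=\infty$, and they are bounded if $c=0$. In either case, $\log(\lambda_1(v)/\lambda_d(v))\le|\log\det A_v|+O(1)$. Hence $\log(v/\sigma_d(v))\le(\gamma+o(1))\sqrt s$. A second use of \eqref{eq:rate} gives
$$
\log\frac{\det A_v}{\det A_{\sigma_d(v)}}\le(\gamma+o(1))\sqrt s\cdot\frac{\gamma+o(1)}{\sqrt s}+o(1)\to\gamma^2.
$$
So $\Delta\le e^{\gamma^2}$, and Theorem \ref{th:upper} applies.

For the last claim, by Theorem \ref{th:lower} it is enough to find a profile with $\Delta\ge e^{\gamma^2}$ whose product is $e^{2\gamma\sqrt s}$ if $c=\infty$, and $e^{-2\gamma\sqrt s}$ if $c=0$.

If $c=0$, take $\ell_j=1/s$ for $j<d$ and $\ell_d=s^{d-1}e^{-2\gamma\sqrt s}$. Then $\log(v/\sigma_d(v))\sim\gamma\sqrt s$, and $\ell_d(v)/\ell_d(\sigma_d(v))\to e^{\gamma^2}$.

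If $c=\infty$, take $\ell_j=1$ for $j\ge3$, and take continuous $\ell_1,\ell_2$ with $\ell_1\ell_2=e^{2\gamma\sqrt s}$ as follows. The function $\ell_2$ starts at $1$ and is constant outside the intervals $k^4-\gamma k^2\le s\le k^4$, where $k$ runs over all large integers. The function $\ell_1$ is constant on each of these intervals. Across the $k$th interval, $\log\ell_2$ increases by $\gamma^2+o(1)$. Thus $\log\ell_2=O(s^{1/4})$, and these functions form a profile for large $v$. At $s=k^4$ we have $\log(v/\sigma_2(v))=\gamma k^2-O(k)$, and so $\ell_2(v)/\ell_2(\sigma_2(v))\to e^{\gamma^2}$ along this sequence.
\end{proof}

\end{document}
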